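\documentclass{article}
\usepackage{amssymb,amsmath,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\prox}{\mathbf{prox}}
\DeclareMathOperator{\dist}{dist}

\begin{document}

\title{General Proximal Incremental Aggregated Gradient Algorithms: A Short Proof of the Convergence Rates by Weighted Summation}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Sun, Sun, Li and Liao proved that the proximal incremental aggregated gradient (PIAG) algorithm has a non-ergodic $O(1/k)$ rate on convex problems, and a linear rate under quadratic growth. They allow nonconvex components, biased random noise, and every stepsize below $2/((2\tau+1)L)$. Their proof needs a nonlinear recursion for a Lyapunov function that stores past steps and future noise. The later proofs of the $O(1/k)$ rate that we know assume convex components and exact gradients.

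In this paper, we prove both rates in the original generality from one elementary inequality, obtained by summing the descent estimate against slowly growing weights. Quadratic weights give the $O(1/k)$ rate, geometric weights give the linear rate, and constant weights give stationarity in the nonconvex case. No Lyapunov function, recursion lemma or supermartingale theorem is used. The shorter proof also gives more: for the $O(1/k)$ rate, the noise need only decay like $1/k$ instead of geometrically, and the constant is linear in the delay.
\end{abstract}

\tableofcontents

\section{Introduction}
Regularized learning and optimization over networks both lead to the composite problem
\begin{equation}\label{model}
\min_{x\in\RR^n}\{F(x)=f(x)+g(x)\},\qquad f=\sum_{i=1}^m f_i,
\end{equation}
in which each $\nabla f_i$ is $L_i$-Lipschitz and $g$ is proper and lower semicontinuous. When $m$ is large, \textit{incremental aggregated methods} save work by refreshing a few component gradients per iteration and reusing stored values of the others. The price is that $F$ need not decrease at every step, so the textbook analysis of the proximal gradient method breaks down. We show that a decrease in a weighted average sense survives, and that it is enough to give the rates at the last iterate.

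\subsection{The general PIAG algorithm}
We study the scheme of Sun, Sun, Li and Liao \cite{SSLL}. With $\chi^k:=\sigma(x^0,\ldots,x^k)$, it reads
\begin{equation}\label{alg}
\left\{\begin{array}{l}
\EE(v^k\mid\chi^k)=\sum_{i=1}^m\nabla f_i(x^{k-\tau_{i,k}})+e^k,\\[2pt]
x^{k+1}\in\prox_{\gamma_k g}[x^k-\gamma_k v^k],
\end{array}\right.
\end{equation}
where the delays satisfy $0\le\tau_{i,k}\le\tau$ and $e^k$ is a bias. Put $L:=\sum_iL_i>0$.

The main theorem of \cite{SSLL} (Theorem 4 there) is the following. If $f$ and $g$ are convex, $\prox_g$ is bounded and the noise decays geometrically, then $\EE F(x^k)-\min F=O(1/k)$ for every constant stepsize below $2/((2\tau+1)L)$. Its companion (Theorem 5 there) gives a linear rate for the same stepsizes under quadratic growth. The individual $f_i$ need not be convex.

\subsection{Literature review}
The incremental aggregated gradient method is due to Blatt, Hero and Gauchman \cite{BHG}. Regularized problems were treated in \cite{TY}, and linear rates under strong convexity were obtained in \cite{GOP,VGO}. The analyses closest to ours fall into two groups.

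\textit{Proofs by Lyapunov functions}: In \cite{SSLL}, the objective is augmented by a triangularly weighted window of past steps and by two tails of noise terms. The square of this function is bounded by its decrement times a further factor, and the recursion is solved by a lemma from \cite{Beck}. Zhu, Heath and Mitra \cite{ZHM} recently gave a short analysis with a similar window. It concerns $g=0$, strongly convex or nonconvex $f$, and the stepsize $1/(16L\tau)$ in their normalization.

\textit{Proofs by summation}: Summing a delayed descent inequality and shifting the index is classical \cite[Section 7.5]{BT}. Aytekin, Feyzmahdavian and Johansson \cite{AFJ} did so with geometric weights for PIAG. Stich and Karimireddy \cite{SK} used slowly increasing weights to absorb the delay in stochastic gradient descent. Feyzmahdavian and Johansson \cite{FJ} and Wu et al.\ \cite{WMFJ} developed general lemmas on delayed sequences, and derived $O(1/k)$ rates for PIAG with constants linear in $\tau$. These two $O(1/k)$ results need no boundedness assumption, which is an advantage over ours. However, they assume that there is no noise and that every $f_i$ is convex, so they do not contain the theorem of \cite{SSLL}.

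\subsection{Relations with existing proofs}
Our one-step estimates are the standard ones, also used in \cite{SSLL}. Slowly growing weights come from \cite{AFJ,SK}, and quadratic weights are a familiar route to $O(1/k)$ bounds \cite{LSB}. The simplification comes from two observations on how to combine them.

\medskip
R.1. \textit{The stepsize condition describes a convex combination}: Curvature and delay contribute error terms whose coefficients add up to $c=\gamma L(\tau+\frac12)<1$. We give the remaining mass $1-c$ to the noise. One use of Jensen's inequality then handles all three errors, on the whole stepsize range.

\medskip
R.2. \textit{Convexity can be used after the delays are gone}: The long step in \cite{SSLL} is to bound the square of the entire Lyapunov function, including its memory and its noise tails. The tails are also the reason why geometric noise is assumed there. If we sum first, only $F(x^{k+1})-\min F$ remains to be bounded, and the subgradient inequality does that.

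\subsection{Contribution}
Theorems \ref{th1}--\ref{th5} below are numbered like their counterparts in \cite{SSLL}.

\textbf{I. A short proof of the main theorem:} The complete argument consists of Lemma \ref{key} and a few lines for each of Theorems \ref{th4} and \ref{th5}. It holds on each sample path, and expectations are taken only at the end.

\textbf{II. Stronger conclusions:} The $O(1/k)$ rate holds for noise of size $O(1/k)$. Its constant is explicit and, without noise, linear in $\tau$. The dependence given by the proof in \cite{SSLL} is cubic, as reported in \cite{FJ}.

\textbf{III. The nonconvex results from the same lemma:} We also recover stationarity in expectation, almost sure stationarity, and convergence of bounded iterates for semi-algebraic $F$. Two secondary statements of \cite{SSLL} need stronger hypotheses than those printed; see Remark \ref{bdd} and Section \ref{ls}.

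\begin{table}[ht]
\centering
\caption{What each result needs beyond the basic descent estimate}
\smallskip
\begin{tabular}{|l|p{5.3cm}|l|}
\hline
Result & In \cite{SSLL} & Weights used here\\ \hline
$O(1/k)$ rate & Noise majorant, bound on the squared Lyapunov function, recursion lemma & $(k+K)^2$\\ \hline
Linear rate & The same majorant and bound, then a quadratic inequality & $\rho^k$\\ \hline
Stationarity & Two Lyapunov functions, Robbins--Siegmund theorem & $1$\\ \hline
\end{tabular}
\end{table}

\section{Preliminaries}
We assume that $\min F$ is finite, and write
\[
\Delta^k:=x^{k+1}-x^k,\qquad r_k:=F(x^k)-\min F,\qquad
\epsilon_k:=\Big\|v^k-\sum_{i=1}^m\nabla f_i(x^{k-\tau_{i,k}})\Big\|.
\]
The starting point is deterministic with $F(x^0)<+\infty$,\footnote{If $g(x^0)=+\infty$, start counting at $x^1$ and replace $x^0$ by $x^1$ in the delayed gradients. This adds at most $L\|\Delta^0\|$ to finitely many $\epsilon_k$. Comparing $x^1$ with any point of $\operatorname{dom}g$ in the proximal subproblem shows that $\|\Delta^0\|^2$ and $r_1$ are $O(1+\|v^0\|^2)$, so the asymptotic statements are unaffected.} and $x^j:=x^0$ for $j<0$. The noise level of \cite{SSLL} is $\sigma_k:=[\EE(\epsilon_k^2\mid\chi^k)]^{1/2}$, so that $\EE\epsilon_k^2=\EE\sigma_k^2$. In the deterministic case, $\epsilon_k=\sigma_k=\|e^k\|$. Constants in $O(\cdot)$ are nonrandom. We fix $0<c<1$ and set
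\begin{equation}\label{const}
\gamma:=\frac{2c}{(2\tau+1)L},\quad \delta:=\frac{1-c}{3},\quad
\theta:=\frac{\delta}{2\tau+1},\quad a:=\frac{\gamma\delta}{16},\quad b:=\frac{\gamma}{1-c}.
\end{equation}

The symbol $\partial$ denotes the limiting subdifferential \cite{RW}, which is the usual subdifferential for convex functions. We have $\partial F=\nabla f+\partial g$, and optimality in the proximal step gives
\begin{equation}\label{opt}
-v^k-\Delta^k/\gamma_k\in\partial g(x^{k+1}).
\end{equation}

\begin{definition}
A sequence $(w_k)_{k\ge0}$ is \emph{slow} if $0<w_k\le w_{k+1}\le(1+\theta)w_k$ for all $k$.
\end{definition}

\section{Convergence analysis}
We measure the step, the total error and the residual by
\begin{equation}\label{dhs}
d_k:=\frac{\|\Delta^k\|}{\gamma},\qquad
h_k:=\gamma L\Big(\frac{d_k}{2}+\sum_{j=1}^{\tau}d_{k-j}\Big)+\epsilon_k,\qquad
s_k:=2(d_k+h_k).
\end{equation}
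In this section $f$ may be nonconvex. The proofs are in the supplementary materials at the end of the paper.

\subsection{$g$ is convex}
\begin{lemma}\label{key}
Let $g$ be convex and $\gamma_k\equiv\gamma$. On every sample path of \eqref{alg},
\begin{equation}\label{res}
\dist(0,\partial F(x^{k+1}))\le s_k,
\end{equation}
and, for every slow sequence $(w_k)$ and every $N\ge1$,
\begin{equation}\label{master}
w_Nr_N\le w_0r_0+\sum_{k=0}^{N-1}\Big[(w_{k+1}-w_k)r_{k+1}-aw_ks_k^2\Big]+b\sum_{k=0}^{N-1}w_k\epsilon_k^2.
\end{equation}
This remains true if $\min F$ is replaced by any real number in the definition of $r_k$.
\end{lemma}

Each result below follows by choosing weights for which the bracket in \eqref{master} is small.

\textbf{Convergence in expectation:} Constant weights make the bracket equal to $-as_k^2$.

\begin{theorem}\label{th1}
Under the conditions of Lemma \ref{key}, if $\sum_k\EE\sigma_k^2<+\infty$, then $\sum_{k\ge1}\EE[\dist(0,\partial F(x^k))^2]<+\infty$. In particular, $\EE[\dist(0,\partial F(x^k))]\to0$.
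\end{theorem}

The hypothesis is written $\sum_k\sigma_k^2<+\infty$ in \cite{SSLL}. For random $\sigma_k$, the sum has to be integrable there too, since it is part of a Lyapunov function whose expectation is taken.

\textbf{Almost sure convergence:} Here integrability of the sum is not needed.

\begin{theorem}\label{th2}
Under the conditions of Lemma \ref{key}, if $\sum_k\sigma_k^2<+\infty$ a.s., then $\dist(0,\partial F(x^k))\to0$ a.s.
\end{theorem}

\textbf{Convergence for semi-algebraic functions:} Weights that grow slightly faster than $k$ show that the trajectory has finite length.

\begin{theorem}\label{th3}
Under the conditions of Lemma \ref{key}, let $F$ be semi-algebraic and let the algorithm be deterministic, with $\|e^k\|=O(k^{-\eta})$ for some $\eta>1$. If $(x^k)_{k\ge0}$ is bounded, then it converges to a critical point of $F$.
\end{theorem}

\begin{remark}\label{bdd}
Boundedness is not listed in \cite[Theorem 3]{SSLL}, but it cannot be omitted. The function $f(x)=x^2/(1+x^4)$ is semi-algebraic, has a Lipschitz derivative and attains its minimum. Since $f'<0$ on $(1,+\infty)$, gradient descent started at $x^0=2$ tends to $+\infty$.
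\end{remark}

\subsection{$g$ is nonconvex}
The proof of Lemma \ref{key} uses its two hypotheses only through
\begin{equation}\label{suff}
\gamma_k\ge\frac\gamma2,\qquad
g(x^{k+1})-g(x^k)+\langle v^k,\Delta^k\rangle\le-\frac{\|\Delta^k\|^2}{\gamma}.
\end{equation}
For nonconvex $g$, these hold once the stepsize is halved. This gives Propositions 1--3 of \cite{SSLL}, the last one with the proviso of Remark \ref{bdd}.

\begin{proposition}\label{ncvx}
Lemma \ref{key} and Theorems \ref{th1}--\ref{th3} hold for nonconvex $g$ with $\gamma_k\equiv\frac{c}{(2\tau+1)L}$.
\end{proposition}

\section{Convergence rates in convex case}
Now let $f$ and $g$ be convex, and let $\overline x$ be the projection of $x$ onto the nonempty set $\arg\min F$. The components $f_i$ may still be nonconvex. Convexity of $f$ enters only through the subgradient inequality for $F$, which together with \eqref{res} gives
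\begin{equation}\label{cvx}
r_{k+1}\le s_k\,\|x^{k+1}-\overline{x^{k+1}}\|.
\end{equation}

\subsection{Sublinear convergence rate}
Put $K:=3/\theta$ and $R:=\sup_{k\ge1}\|x^k-\overline{x^k}\|$.

\begin{theorem}[Main theorem]\label{th4}
Let $f$ and $g$ be convex, let $\prox_g(\cdot)$ be bounded, and let $\gamma_k\equiv\frac{2c}{(2\tau+1)L}$ with $0<c<1$. Then every sample path of \eqref{alg} satisfies
\begin{equation}\label{sub}
(N+K)^2r_N\le K^2r_0+\frac{9R^2}{4a}N+b\sum_{k=0}^{N-1}(k+K)^2\epsilon_k^2 .
\end{equation}
If $\EE\sigma_k^2=O(1/k^2)$, and in particular if $\sigma_k=O(\zeta^k)$ with $0<\zeta<1$, then
\[
\EE F(x^k)-\min F=O(1/k).
\]
\end{theorem}

As observed in \cite{SSLL}, coercivity can replace the bound on $\prox_g$ in the deterministic case.

\begin{proposition}\label{coer}
Let $f$ and $g$ be convex, $F$ coercive and $\gamma_k\equiv\gamma$. If the algorithm is deterministic and $\|e^k\|=O(1/k)$, then $F(x^k)-\min F=O(1/k)$.
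\end{proposition}

\begin{remark}
Without noise, substituting \eqref{const} into \eqref{sub} gives
\[
F(x^N)-\min F\le\frac{9(2\tau+1)}{(1-c)N}\Big(r_0+\frac{6LR^2}{c}\Big).
\]
With noise, the order $1/k$ cannot be relaxed to $k^{-\alpha}$, $0<\alpha<1$, in an $O(1/N)$ bound that is uniform over problems. Take $f(x)=N^{-\alpha}x$, $g$ the indicator of $[0,1]$ and $x^0=1$. Let $v^k=0$ for $k<N$, and let $v^k$ be exact afterwards. Then $r_0,R\le1$ and $\epsilon_k\le(k+1)^{-\alpha}$, but $r_N=N^{-\alpha}$.
\end{remark}

\subsection{Linear convergence rate}
Suppose that, for some $\nu>0$ and all $x$,
\begin{equation}\label{qg}
F(x)-\min F\ge\nu\|x-\overline x\|^2 .
\end{equation}

\begin{theorem}\label{th5}
Let $f$ and $g$ be convex, let \eqref{qg} hold, and let $\gamma_k\equiv\frac{2c}{(2\tau+1)L}$ with $0<c<1$. For $1<\rho\le1+\min\{\theta,a\nu\}$, every sample path of \eqref{alg} satisfies
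\begin{equation}\label{lin}
\rho^Nr_N\le r_0+b\sum_{k=0}^{N-1}\rho^k\epsilon_k^2 .
\end{equation}
If $\sigma_k=O(\zeta^k)$ with $0<\zeta<1$, then $\EE F(x^k)-\min F=O(\omega^k)$ for some $0<\omega<1$.
\end{theorem}

The stepsize does not depend on $\nu$. For fixed $c$ and no noise, the bound on $r_N$ is halved every $O((\tau+1)(1+L/\nu))$ iterations. This is the order obtained in \cite{FJ} for convex components.

\section{Line search}\label{ls}
The line search in \cite[Section 5]{SSLL} takes either the fixed stepsize used above, or a larger one for which
\[
g(x^{k+1})-g(x^k)+\langle v^k,\Delta^k\rangle\le-\frac{c_2}{2}\|\Delta^k\|^2.
\]
If $c_2\ge(2\tau+1)L/c=2/\gamma$, then \eqref{suff} holds in both cases. All our results therefore hold for this line search, with the same proofs.

For convex problems, Lemma 4 and Theorem 6 of \cite{SSLL} allow $c_2$ to be half as large. We do not recover that range, and convergence can fail in it. Take $f(x)=x^2/2$, $g=0$, $m=1$, constant delay $1$, $c=0.9$ and $c_2=5/3$. The trial stepsize $1.2$ is always accepted. The iteration becomes $x^{k+1}=x^k-1.2x^{k-1}$, and both of its characteristic roots have modulus $\sqrt{1.2}>1$.

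\section{Conclusion}
We have derived the sublinear and linear rates of the general PIAG algorithm from one weighted sum of the descent estimate, for the full stepsize range of \cite{SSLL}. The delay is removed once, by Jensen's inequality and a shift of the index, and each rate is then a choice of weights. The same inequality covers the nonconvex case and weakens the assumption on the noise.

\newpage
\begin{center}
{\large\bf Supplementary materials}
\end{center}

\noindent The rates use only the proofs of Lemma \ref{key}, Theorem \ref{th4} and Theorem \ref{th5}.

\subsection*{Proof of Lemma \ref{key}}
\textit{One step.} Convexity of $g$ and \eqref{opt} give \eqref{suff}. Since $\|x^k-x^{k-\tau_{i,k}}\|\le\sum_{j=1}^\tau\|\Delta^{k-j}\|$, the Lipschitz bounds on the $\nabla f_i$ give
\begin{equation}\label{err}
\|\nabla f(x^k)-v^k\|+\frac L2\|\Delta^k\|\le h_k. \tag{S.1}
\end{equation}
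By \eqref{opt}, the vector $\nabla f(x^{k+1})-v^k-\Delta^k/\gamma_k$ lies in $\partial F(x^{k+1})$. Its norm is at most $\|\nabla f(x^k)-v^k\|+L\|\Delta^k\|+2d_k\le s_k$, which proves \eqref{res}. Adding $f(x^{k+1})-f(x^k)\le\langle\nabla f(x^k),\Delta^k\rangle+\frac L2\|\Delta^k\|^2$ to \eqref{suff} and using \eqref{err}, we get
\begin{equation}\label{desc}
r_{k+1}-r_k\le\gamma(h_kd_k-d_k^2)\le\frac\gamma2(h_k^2-d_k^2). \tag{S.2}
\end{equation}

\textit{Summation.} Since $\gamma L(\frac12+\tau)=c$, the number $h_k$ is a convex combination of $d_k,\ldots,d_{k-\tau}$ and $\epsilon_k/(1-c)$. By Jensen's inequality,
\[
h_k^2\le\gamma L\Big(\frac{d_k^2}{2}+\sum_{j=1}^\tau d_{k-j}^2\Big)+\frac{\epsilon_k^2}{1-c}.
\]
Multiply by $w_k$ and sum; all sums below run over $0\le k<N$. We have $d_k=0$ for $k<0$, and $w_{k+j}\le e^{\theta\tau}w_k\le e^{\delta/2}w_k\le(1+\delta)w_k$ for $0\le j\le\tau$. Shifting the index therefore gives
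\begin{equation}\label{shift}
\sum w_kh_k^2\le c(1+\delta)\sum w_kd_k^2+\frac1{1-c}\sum w_k\epsilon_k^2. \tag{S.3}
\end{equation}
From \eqref{desc} and $as_k^2\le\frac{\gamma\delta}2(h_k^2+d_k^2)$, we obtain
\begin{align*}
\sum w_k(r_{k+1}-r_k+as_k^2)
&\le\frac\gamma2\sum w_k\big[(1+\delta)h_k^2-(1-\delta)d_k^2\big]\\
&\le b\sum w_k\epsilon_k^2,
\end{align*}
where the last step uses \eqref{shift}, $c(1+\delta)^2=(1-3\delta)(1+\delta)^2\le1-\delta$, and $1+\delta\le2$. This is \eqref{master}, because
\[
w_k(r_{k+1}-r_k)=w_{k+1}r_{k+1}-w_kr_k-(w_{k+1}-w_k)r_{k+1}.
\]
The sign of $r_k$ was never used, so $\min F$ may be replaced by any real number. \qed

\subsection*{Proof of Theorem \ref{th1}}
With $w_k\equiv1$, inequality \eqref{master} reads
\begin{equation}\label{one}
r_N+a\sum_{k<N}s_k^2\le r_0+b\sum_{k<N}\epsilon_k^2. \tag{S.4}
\end{equation}
Drop $r_N\ge0$, take expectations and use \eqref{res}. \qed

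\subsection*{Proof of Theorem \ref{th2}}
For an integer $M$, the event $A_k:=\{\sum_{j\le k}\sigma_j^2\le M\}$ belongs to $\chi^k$. Hence $\EE\sum_k\mathbf 1_{A_k}\epsilon_k^2=\EE\sum_k\mathbf 1_{A_k}\sigma_k^2\le M$. Almost every path lies in $\bigcap_kA_k$ for some $M$, so $\sum_k\epsilon_k^2<+\infty$ a.s. Now apply \eqref{one} and \eqref{res}. \qed

\subsection*{Proof of Theorem \ref{th3}}
We use the {\L}ojasiewicz inequality \cite{BDL}, \cite[Section 4.3]{ABRS}: if $F$ is proper, lower semicontinuous and semi-algebraic, and $0\in\partial F(x^*)$, then there are $C>0$, $\vartheta\in[0,1)$ and $\varrho\in(0,1)$ such that
\[
(F(x)-F(x^*))^\vartheta\le C\dist(0,\partial F(x))
\]
whenever $\|x-x^*\|<\varrho$ and $0<F(x)-F(x^*)<\varrho$. Since $\varrho<1$, the exponent $\vartheta$ may be increased.

The first step is the usual argument on cluster points \cite{BST}. By \eqref{one}, $\sum_ks_k^2<+\infty$. Thus $\Delta^k\to0$, the $v^k$ are bounded by \eqref{err}, and the increases of $F(x^k)$ are summable by \eqref{desc}. Hence $F(x^k)$ has a finite limit $\ell$. Suppose that $x^{k+1}\to x^*$ along a subsequence. Minimality in the proximal step gives
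\[
g(x^{k+1})\le g(x^*)+\langle v^k,x^*-x^{k+1}\rangle+\|x^*-x^k\|^2/\gamma .
\]
With lower semicontinuity, this yields $F(x^*)=\ell$. Then \eqref{res} and the closedness of the limiting subdifferential give $0\in\partial F(x^*)$. From now on, let $r_k:=F(x^k)-\ell$. Cover the compact set of cluster points by finitely many of the balls above, and take a common exponent $\vartheta\in(\frac12,1)$. With $\beta:=1/\vartheta\in(1,2)$, we obtain $r_{k+1}\le C_1s_k^\beta$ for all $k$ beyond some $k_0$; this is trivial when $r_{k+1}\le0$.

Choose $p\in(1,2]$ with $p+1<\min\{2\eta,\frac2{2-\beta}\}$. For an integer $M$, let $w_k:=(\min\{k,M\}+K)^p$ with $K=3/\theta$. Then $0\le w_{k+1}-w_k\le3w_k/(k+K)$, so $(w_k)$ is slow. For $k\ge k_0$,
\begin{align*}
(w_{k+1}-w_k)r_{k+1}-\frac a2w_ks_k^2
&\le w_k\max_{t\ge0}\Big(\frac{3C_1t^\beta}{k+K}-\frac a2t^2\Big)\\
&\le C_2(k+K)^{p-\frac2{2-\beta}} .
\end{align*}
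The last expression is summable, and so is $(k+K)^p\epsilon_k^2$. Hence \eqref{master} gives $w_Nr_N+\frac a2\sum_{k<N}w_ks_k^2\le C_3$, with $C_3$ independent of $M$ and $N$. Let $N\to\infty$, so that $w_Nr_N\to0$, and then let $M\to\infty$. We get $\sum_k(k+K)^ps_k^2<+\infty$. As $p>1$, the Cauchy--Schwarz inequality gives $\sum_k\|\Delta^k\|\le\gamma\sum_ks_k<+\infty$. So $(x^k)$ converges, and its limit is critical by the first step. \qed

\subsection*{Proof of Proposition \ref{ncvx}}
Here $\gamma_k=\gamma/2$, so $x^{k+1}$ minimizes $g(y)+\langle v^k,y-x^k\rangle+\|y-x^k\|^2/\gamma$. Comparison with $y=x^k$ gives \eqref{suff}. The preceding proofs use convexity of $g$ nowhere else. \qed

\subsection*{Proof of Theorem \ref{th4}}
If $u\in\partial g(x)$, then $x=\prox_g(x+u)$. By \eqref{opt}, all $x^k$ with $k\ge1$ thus lie in the range of $\prox_g$, and $R$ is bounded by a nonrandom constant.

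Take $w_k=(k+K)^2$. It is slow, since $w_{k+1}-w_k\le3(k+K)\le\theta w_k$. Put $t=(k+K)s_k$. By \eqref{cvx}, the bracket in \eqref{master} is at most
\[
3Rt-at^2\le\frac{9R^2}{4a}.
\]
This proves \eqref{sub}. If $\EE\epsilon_k^2=\EE\sigma_k^2=O(1/k^2)$, the right side of \eqref{sub} has expectation $O(N)$. Divide by $(N+K)^2$. \qed

\subsection*{Proof of Proposition \ref{coer}}
By \eqref{one}, $F(x^k)$ is bounded, so coercivity gives $R<+\infty$. The proof of Theorem \ref{th4} used the bound on $\prox_g$ only for this purpose. \qed

\subsection*{Proof of Theorem \ref{th5}}
By \eqref{cvx} and \eqref{qg}, $r_{k+1}\le s_k\sqrt{r_{k+1}/\nu}$, that is, $\nu r_{k+1}\le s_k^2$. The weights $w_k=\rho^k$ are slow, and the bracket in \eqref{master} is at most $\rho^k(\rho-1-a\nu)r_{k+1}\le0$. This proves \eqref{lin}. If $\sigma_k=O(\zeta^k)$, choose $\rho$ so that also $\rho\zeta^2<1$. The right side of \eqref{lin} then has bounded expectation, and we take $\omega=1/\rho$. \qed

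\end{document}
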